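\documentclass{amsart}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\Hb}{\widehat{\bbeta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title[Functional linear models with unknown covariance]
{Best estimation of functional linear models\\ when the covariance is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

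\begin{abstract}
When response curves and their derivatives are reconstructed separately, the best linear unbiased estimator of a functional coefficient depends on the covariance operator of the errors. We determine what can be attained when this operator is unknown. The errors are only assumed to be exchangeable with finite second moments, and symmetric if the intercept is to be estimated. A least squares estimator weighted by a regularized inverse \emph{square root} of an observable Gram matrix satisfies a finite-sample strong Gauss--Markov inequality, whose leading constant no estimator can improve. We then find the minimax risk, with its exact constant, for each linear functional and each covariance with unknown eigenfunctions, under a doubling condition on the eigenvalues. An estimator without tuning parameters attains this risk, which may be of smaller order than $1/n$. The lower bound rests on the exact interpolation theorem for Hilbert couples.
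\end{abstract}

\maketitle

\section{Introduction}

Many experiments produce a curve for each unit, and the curves are then regressed on a few scalar covariates; see \citet{RS}. Sometimes a second instrument records the rate of change of the same curve. Since the second record is not the derivative of the first, the two should be combined.

\citet{AMT} formulate this problem in the Sobolev space $H^1$. They call a linear unbiased estimator \emph{strongly} best if it is best for every linear transformation of the coefficients at once. Their construction of such an estimator uses all the eigenvalues and eigenfunctions of the joint covariance operator of the two errors. An experimenter does not know this operator, and its empirical version has rank at most $n$. It is therefore unclear how much of the promised gain can be collected.

The disagreement between the two records acts as an infinite-dimensional covariate. For the estimation of a mean from normal errors with $d$ covariates, estimating the covariance multiplies the variance by $(n-2)/(n-d-2)$ \citep{Rao}. Without normality, symmetry keeps such estimators unbiased \citep{Kakwani}. A growing number of covariates is treated asymptotically, under leverage conditions, by \citet{PS} and \citet{LD}, and \citet{OGC} adjust by kernel ridge regression. For prediction in a Hilbert space, \citet{HW} and \citet{Wu} give bounds up to constants for sub-Gaussian covariates; see also \citet{Kim}. Closest to our first bound is that of \citet{HSSZ}, who obtain a ridge-type variance by designing the assignment from covariates known beforehand. Here the covariate appears only with the response.

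The Gauss--Markov theorem needs two moments, holds for every $n$ and gives an exact constant. To our knowledge, no result with these three features was available for an unknown covariance operator. We prove two.

First, one estimator satisfies an inequality in the strong sense, with the covariance of the best linear unbiased estimator replaced by a regularized version (Theorem~\ref{thm:upper}). The multiplier in this inequality is explicit and optimal among all estimators, linear or not, for every spectral bound and every regularization (Theorem~\ref{thm:sharp}). With $d$ covariates it is asymptotically the \emph{square} of the normal-theory factor.

Second, for a given linear functional we compute the minimax risk at each individual covariance, when only the eigenfunctions are withheld from the statistician. An estimator that is told nothing attains it (Theorem~\ref{thm:exact}).

Exchangeability has been used to analyse ridge-type predictors by \citet{FW} and \citet{MR}, and conditioning on everything but signs goes back at least to \citet{Efron}. Our squared weights correspond to the exact interpolation norms of \citet{Donoghue}. The reason that no other weights are needed is a theorem of \citet{Ameur}.

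Section~\ref{sec:model} introduces the model and the benchmark, and Section~\ref{sec:practice} the estimators. Sections~\ref{sec:strong} and~\ref{sec:exact} state the theorems, and Section~\ref{sec:summary} discusses their scope. All proofs are in the Appendix.

\section{Model description and Riesz residuals}\label{sec:model}

Let $\tau$ be a compact interval and $\mathbf L^2=L^2(\tau)\times L^2(\tau)$. After averaging its repeated measurements, unit $i$ gives a curve and a derivative
\[
(y_i^{(f)},y_i^{(d)})=(\beta_0,\beta_0')+\mathbf f(\mathbf x_i)^\top(\bbeta,\bbeta')+\mathbf e_i,
\qquad i=1,\dots,n,\quad n\ge4 .
\]
Here $\beta_0\in H^1$, $\bbeta\in(H^1)^p$, $E\mathbf e_i=0$ and $E\|\mathbf e_i\|^2_{\mathbf L^2}<\infty$. The error $\mathbf e_i$ includes the random effect of the unit. The design matrix $F$ has rows $\mathbf f(\mathbf x_i)^\top$. All results hold in each of two settings.
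\begin{itemize}
\item[(E)] The errors are exchangeable and $\beta_0$ is a nuisance parameter. We put $\Pi=I-\mathbf 1\mathbf 1^\top/n$.
\item[(S)] The errors are exchangeable, and their joint law does not change when any one of them changes sign. We put $\beta_0=0$ and $\Pi=I$; the matrix $F$ may contain a constant column.
\end{itemize}
The independent, identically distributed errors of \citet{AMT} satisfy (E). So do heterogeneous units to which the conditions are assigned at random.

We assume that $J=F^\top\Pi F$ is invertible and that the diagonal entries of $\Pi FJ^{-1}F^\top\Pi$ are at most $L/n$. Unless stated otherwise, the positive constants $c,C$ depend only on $p$ and $L$.

Identify $H^1$ with the closed subspace $\{(h,h')\}$ of $\mathbf L^2$, and let $\cN$ be its orthogonal complement. The projection $\tilde y_i$ of the data on $H^1$ is the Riesz representative of \citet{AMT}. We call the projection $V_i$ on $\cN$ the \emph{Riesz residual}. Writing $\mathbf e_i=(U_i,V_i)\in H^1\oplus\cN$, we observe
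\[
\tilde y_i=\beta_0+\mathbf f(\mathbf x_i)^\top\bbeta+U_i\qquad\text{and}\qquad V_i .
\]

\begin{definition}
The \emph{mean square operator} of an estimator $\mathbf B$ is $\Sigma(\mathbf B)=E(\mathbf B-\bbeta)\otimes(\mathbf B-\bbeta)$, acting on $(H^1)^p$.
\end{definition}

An inequality $\Sigma(\mathbf B)\le\Sigma_0$ in Loewner order is a bound in the strong sense: it gives $E\|\mathrm O(\mathbf B-\bbeta)\|^2\le\tr\mathrm O\Sigma_0\mathrm O^*$ for every bounded operator $\mathrm O$.

\begin{definition}
For $\kappa\ge0$, the \emph{regularized Gauss--Markov operator} $S(\kappa)$ on $H^1$ is given by
\begin{equation}\label{eq:S}
\ip{S(\kappa)h}{h}=\inf_{\gamma\in\cN}\Big\{E\big(\ip h{U_1}-\ip\gamma{V_1}\big)^2+\kappa\|\gamma\|^2\Big\}.
\end{equation}
\end{definition}

Let $V_1=\sum_k\sqrt{\lambda_k}\,g_k\psi_k$ be the Karhunen--Lo\`eve expansion and $b_k=E g_kU_1$. Coordinatewise minimization gives
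\begin{equation}\label{eq:Sexp}
S(\kappa)=S(0)+\sum_k\frac{\kappa}{\kappa+\lambda_k}\,b_k\otimes b_k .
\end{equation}
Thus $S(\kappa)$ increases to the covariance $S(\infty)$ of $U_1$, while $S(\kappa)/\kappa$ decreases. The operator $S(0)$ is a shorted operator in the sense of \citet{AT}.

For uncorrelated errors, ordinary least squares (OLS) on the representatives has covariance $J^{-1}\otimes S(\infty)$. The Gauss--Markov bound for known covariance is $J^{-1}\otimes S(0)$. To see this, minimize the variance of an unbiased statistic $\sum_i(\ip{h_i}{\tilde y_i}-\ip{\gamma_i}{V_i})$ first over the $\gamma_i$ and then over the $h_i$. This bound may vanish. It does when $\mathbf e_i=(\eta_i,2\eta_i')$ and $\eta_i$ is zero at an endpoint, because $V_i$ then determines $\eta_i$ linearly.

\begin{definition}
Let $\lambda=(\lambda_k)$ be a nonzero, nonincreasing, summable sequence, and put
\[
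T_j=\sum_{k>j}\lambda_k,\qquad t_n=\min_{0\le j<n}\frac{T_j}{n-j},\qquad
\bl_j=\max(\lambda_j,t_n)\quad(j=1,\dots,n).
\]
The class $\mathcal E(\lambda)$ consists of the error laws of the chosen setting for which, for all $j\ge0$, the eigenvalues of the covariance of $V_1$ beyond the $j$-th sum to at most $T_j$.
\end{definition}

The vector $\bl$ spreads the total variance $T_0$ over $n$ directions as evenly as these constraints allow. For a given law with $V_1\ne0$, one may take its own eigenvalues as $\lambda$.

\section{Practical considerations}\label{sec:practice}

Both estimators use the residuals only through the $n\times n$ matrix
\[
K=\frac1n\,\Pi\big(\ip{V_i}{V_j}\big)_{i,j}\Pi,\qquad
\ip{V_i}{V_j}=\ip{y_i^{(f)}}{y_j^{(f)}}_{L^2}+\ip{y_i^{(d)}}{y_j^{(d)}}_{L^2}-\ip{\tilde y_i}{\tilde y_j}_{H^1}.
\]
We call a nonzero matrix $W=\Pi W\Pi\ge0$ \emph{balanced} if
\[
\Big\|\frac n{\tr W}\,J^{-1/2}F^\top WFJ^{-1/2}-I\Big\|\le\frac12 .
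\]

\subsection{The square-root estimator}
Throughout, $\pi$ is a finitely supported probability measure on $(0,\infty)$, and
\[
\varphi_\pi(x)=\Big(\int\frac{\kappa}{\kappa+x}\,d\pi(\kappa)\Big)^{1/2},\qquad
\nu_\pi=\sum_{j=1}^n\varphi_\pi(\bl_j),\qquad S_\pi=\int S(\kappa)\,d\pi(\kappa).
\]
The function $\varphi_\pi$ decreases strictly from $1$ to $0$, and $\sqrt x\,\varphi_\pi(x)$ increases. It is convex, being an $L^2(\pi)$ norm of positive convex functions.

Choose an effective sample size $1\le\nu<n-1$, and let $P_0$ be the projector on $\ker K\cap\ran\Pi$. If $\tr P_0<\nu$, put
\[
W=\Pi\,\varphi_\pi(K/\rho),\qquad\text{with $\rho>0$ determined by }\tr W=\nu .
\]
Otherwise put $\rho=0$ and $W=\nu P_0/\tr P_0$. The \emph{square-root estimator} is
\[
\Hb_{\pi,\nu}=(F^\top WF)^{-1}F^\top W\tilde{\mathbf y}
\]
if $W$ is balanced, and OLS if it is not.

All point masses $\pi$ give the same estimator, which we denote by $\Hb_\nu$. Its weight matrix has the form $\Pi(I+K/\rho)^{-1/2}$. Ridge regression on the residuals would give the exponent $-1$.

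\subsection{The blockwise estimator}
Suppose that a single functional $\theta=\ip h{\ba^\top\bbeta}$ is wanted, with $\|h\|_{H^1}=1$ and $\ba\in\mathbb R^p$. Up to scale, the value of a contrast at a point of $\tau$ is of this form. Put $y=(\ip h{\tilde y_i})_i$.

Order the eigenvectors of $K$ in $\ran\Pi$ by eigenvalue, choosing a uniformly random orthonormal basis in each eigenspace. Split them into $\lfloor\sqrt n\rfloor$ consecutive groups whose sizes $k_g$ differ by at most one, with projectors $P_g$. Put
\[
\hat r_g=\min_{z\in\mathbb R^p}|P_g(y-Fz)|^2,\qquad
\widehat W=\sum_g\frac{k_g}{\hat r_g}P_g,\qquad
\hat\theta=\ba^\top(F^\top\widehat WF)^{-1}F^\top\widehat Wy .
\]
If some $P_g$ is not balanced, use OLS instead. If all are balanced and some $\hat r_g$ is zero, take $\widehat W=P_g$ for the first such $g$. This is the inverse-variance pooling of \citet{GD}, applied to spectral blocks.

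\section{A feasible strong Gauss--Markov theorem}\label{sec:strong}

\begin{theorem}\label{thm:upper}
If $1\le\nu\le\nu_\pi-1$, then for all coefficients and every error law in $\mathcal E(\lambda)$,
\begin{equation}\label{eq:main}
\Sigma(\Hb_{\pi,\nu})\le J^{-1}\otimes\Big[\Big(1+\frac C\nu\Big)\Big(\frac n\nu\Big)^2S_\pi+Ce^{-c\nu}S(\infty)\Big].
\end{equation}
The estimator is exactly unbiased under \textup{(S)}. It is also exactly unbiased under \textup{(E)} if the rows of $-\Pi F$ are a permutation of those of $\Pi F$.
\end{theorem}

\begin{remark}
For $\pi=\delta_\kappa$, the inequality $1-(1+x)^{-1/2}\le\min(1,x/2)$ and Lemma~\ref{lem:water} give
\begin{equation}\label{eq:nu}
\nu_\pi\ge n-j-T_j/(2\kappa)\qquad(0\le j\le n).
\end{equation}
Hence $\Hb_{n-\sqrt n}$ satisfies \eqref{eq:main} with $S_\pi=S(T_0/\sqrt n)$, which tends to $S(0)$ in trace norm. This single estimator therefore attains the Gauss--Markov bound asymptotically, for every covariance and every $\mathrm O$.
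\end{remark}

Let $\Gamma_n(\lambda,\pi)$ be the infimum of the numbers $\Gamma$ for which some estimator satisfies $\Sigma(\mathbf B)\le\Gamma\,J^{-1}\otimes S_\pi$ for all coefficients and all laws in $\mathcal E(\lambda)$. The estimator may be nonlinear, biased or randomized.

\begin{theorem}\label{thm:sharp}
\textup{a)} If $\nu_\pi\ge2$, then
\[
\Big(\frac n{\nu_\pi}\Big)^2\le\Gamma_n(\lambda,\pi)\le
\Big(1+\frac C{\nu_\pi}\Big)\Big(\frac n{\nu_\pi}\Big)^2+\frac{Ce^{-c\nu_\pi}}{\varphi_\pi(T_0)^2}.
\]
\textup{b)} Let $\lambda$ consist of $d$ ones followed by zeros, let $\pi=\delta_{1/n}$, and let $d/n\to\delta\in(0,1)$. Then $\Gamma_n\to(1-\delta)^{-2}$. The limit is the same if the errors are required to be independent, identically distributed and symmetric.
\end{theorem}

\begin{remark}
The square root is forced. For the estimation of a mean, $K$ is diagonal under the laws used in the proof of a). A weighted mean that gives weight $w_j$ to the eigenvalue $\bl_j$ has constant $n^2\max_jw_j^2/\varphi_\pi(\bl_j)^2$ over these laws. This equals $(n/\nu_\pi)^2$ only if $w_j\propto\varphi_\pi(\bl_j)$.
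\end{remark}

\begin{remark}\label{rem:limits}
Neither symmetry for the intercept nor the exponential remainder can be removed. Consider the estimation of a mean $\beta$ with $\mathbf e_i=\xi_i(\epsilon h,\psi)$. Here $h$ and $\psi$ are unit vectors, $\epsilon=\pm1$ is unknown, and the $\xi_i$ are independent copies of a standardized variable with an atom of mass $w$ at $x$. Then $S(0)=0$ and OLS has risk $1/n$. When all $\xi_i=x$, the two choices $\beta=-\epsilon xh$ produce the same data, so every estimator has risk at least $w^nx^2$ under one of them. A two-point law with $w=1-1/n$ has $x^2=1/(n-1)$, and the risk exceeds $1/(en)$. A symmetric two-point law gives $2^{-n}$.
\end{remark}

\section{The minimax risk at a given covariance}\label{sec:exact}

Theorem~\ref{thm:sharp} lets the covariance vary. We now fix a covariance operator $R$ of $\mathbf e_1$ and a functional $\theta=\ip h{\ba^\top\bbeta}$ with $\ba\ne0$. Let $\lambda$ be the sequence of eigenvalues of the covariance of $V_1$, and let $s(\kappa)=\ip{S(\kappa)h}h$.

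\begin{definition}
The class $\mathcal L(R,h)$ consists of the error laws of the chosen setting under which, for some orthogonal map $Q$ of $\cN$, the pair $(\ip h{U_1},QV_1)$ has the covariance that $(\ip h{U_1},V_1)$ has under $R$. The \emph{normalized risk} of an estimator $B$ of $\theta$ is
\[
\mathcal R(B)=\sup\frac{E(B-\theta)^2}{\ba^\top J^{-1}\ba},
\]
the supremum being taken over all coefficients and all laws in $\mathcal L(R,h)$.
\end{definition}

In this class the statistician knows $s(0)$, every $\lambda_k$ and every $\ip{b_k}h$, but not the eigenfunctions $\psi_k$. Put
\begin{equation}\label{eq:V}
\cV_n=\inf_\pi\ \frac{\displaystyle\int s(\kappa)\,d\pi(\kappa)}
{\displaystyle\Big[\frac1n\sum_{j=1}^n\Big(\int\frac{\kappa}{\kappa+\bl_j}\,d\pi(\kappa)\Big)^{1/2}\Big]^2}.
\end{equation}

\begin{theorem}\label{thm:exact}
Assume that $\lambda_{2k}\ge c_0\lambda_k>0$ for all $k$. There is $n_0$, depending only on $p$, $L$ and $c_0$, such that for $n\ge n_0$
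\[
(1-n^{-1/5})\,\cV_n\ \le\ \inf_B\mathcal R(B)\ \le\ \mathcal R(\hat\theta)\ \le\ (1+n^{-1/5})\,\cV_n .
\]
The infimum is over all estimators, and $\hat\theta$ is the blockwise estimator.
\end{theorem}

Nothing is assumed about $S(0)$ or the $b_k$. The estimator $\hat\theta$ depends on the functional. At the price of a constant factor, one estimator serves for all functionals.

\begin{corollary}\label{cor:strong}
Under the same assumptions, $\mathcal R(\ip h{\ba^\top\Hb_{n/2}})\le C\inf_B\mathcal R(B)$ for all $h$ and $\ba$, with $C=C(p,L,c_0)$. Both sides are of the order of $s(t_n)$.
\end{corollary}

\begin{remark}
By Lemma~\ref{lem:dual}, $\cV_n$ is the largest harmonic mean of positive numbers $v_1,\dots,v_n$ such that $n^{-1}\sum_jv_j\kappa/(\kappa+\bl_j)\le s(\kappa)$ for all $\kappa>0$.

For example, let $\lambda_k=k^{-\alpha}$ with $\alpha>1$, let $s(0)=0$, and let $0<D=\sum_k\ip{b_k}h^2/\lambda_k<\infty$. With known covariance, $\theta$ is recovered without error. Put $m_n=n^{-1}\sum_j\bl_j^{-1/2}$. Letting $\pi=\delta_\kappa$ with $\kappa\to0$ gives $\cV_n\le D/m_n^2$. Conversely, $v_j=(1-\varepsilon)D\bl_j^{1/2}/m_n$ satisfies the constraints for large $n$, because $s(\kappa)\sim D\kappa$ at zero and the mean of the $v_j$ tends to zero. Since $t_n\sim((\alpha-1)n/\alpha)^{-\alpha}$ and $m_n\sim3t_n^{-1/2}/(\alpha+2)$,
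\[
\cV_n\sim D\,\Big(\frac{\alpha+2}3\Big)^2\Big(\frac\alpha{\alpha-1}\Big)^\alpha n^{-\alpha}.
\]
When $J$ is of order $n$, the minimax mean square error is thus of order $n^{-1-\alpha}$.
\end{remark}

\section{Summary}\label{sec:summary}

The Riesz residual carries no signal, but its Gram matrix can replace the unknown covariance operator. Under the error assumptions of \citet{AMT} and a bounded-leverage design, the Gauss--Markov bound is asymptotically attainable for every coefficient other than the intercept. With symmetric errors the intercept is included. Theorems~\ref{thm:sharp} and~\ref{thm:exact} give the exact leading constant of the loss at sample size $n$.

The lower bounds refer to the exchangeable class. Their least favourable errors are symmetric, identically distributed and uncorrelated, so they satisfy the classical Gauss--Markov assumptions. In Theorem~\ref{thm:sharp}\,a) they come from independent heterogeneous units in random order, and in Theorem~\ref{thm:exact} they are dependent. For the smaller class of independent, identically distributed errors, all upper bounds remain valid, but we prove sharpness only in the case of Theorem~\ref{thm:sharp}\,b). The doubling condition of Theorem~\ref{thm:exact} excludes eigenvalues that decay faster than every power.

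\appendix
\section{Proofs}

We write $|\cdot|$ for Euclidean and Frobenius norms. Let $\sigma$ be a uniformly random permutation matrix under (E), and a uniformly random signed permutation matrix under (S), independent of the errors. Put
\[
X=\sqrt n\,\Pi FJ^{-1/2},\qquad Z=\sigma X .
\]
Then $X^\top X=nI$, and the rows of $X$ have squared norm at most $L$.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:water}
Let $j_*=\#\{k:\lambda_k>t_n\}$. Then $j_*<n$, $T_{j_*}=(n-j_*)t_n$, and $\sum_{i>j}\bl_i\le T_j$ for all $j$. If $\mu_1\ge\dots\ge\mu_n\ge0$ also satisfies $\sum_{i>j}\mu_i\le T_j$ for all $j$, then $\sum_i\chi(\mu_i)\le\sum_i\chi(\bl_i)$ for every smooth, increasing, concave $\chi$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Since $T_j\ge(n-j)\lambda_n$, we have $t_n\ge\lambda_n$ and $j_*<n$. On $0\le j<n$, the function $T_j-(n-j)t_n$ has increments $t_n-\lambda_{j+1}$ and minimum zero, so it vanishes at $j_*$. The $j$-th tail sum of $\bl$ is therefore $T_j$ for $j\le j_*$ and $(n-j)t_n\le T_j$ for $j>j_*$.

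The tail sums of $\mu$ are at most those of $\bl$. For $j>j_*$ this holds because the average of the last $n-j$ entries is at most that of the last $n-j_*$. Now $\chi(\mu_i)-\chi(\bl_i)\le\chi'(\bl_i)(\mu_i-\bl_i)$, where $\chi'(\bl_i)$ is nonnegative and nondecreasing in $i$. Summation by parts concludes the proof.
\end{proof}

\begin{lemma}\label{lem:weights}
Under the assumptions of Theorem~\ref{thm:upper}, $u=(\ip h{U_i})_i$ satisfies $E|Wu|^2\le n\ip{S_\pi h}h$ for every $h\in H^1$.
\end{lemma}

\begin{proof}
We first show that $E\rho\le1$. Let $\hat\mu_1\ge\dots\ge\hat\mu_n$ be the eigenvalues of $K$. Projecting out the first $j$ eigenfunctions of the covariance of $V_1$ gives $E\sum_{i>j}\hat\mu_i\le T_j$.

Put $\chi=1-\varphi_\pi$ and $\Psi(\mu,x)=x\sum_j\chi(\mu_j/x)$, with $\Psi(\mu,0)=0$. As a perspective of a concave function, $\Psi$ is jointly concave. If $\rho>0$, then $\tr\varphi_\pi(K/\rho)\le\nu+1$. So in all cases
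\[
\Psi(\hat\mu,\rho)\ge(n-\nu-1)\rho .
\]
As $n-\nu-1>0$, this bounds $\rho$ by a multiple of $\hat\mu_1$, and $\bar\rho=E\rho$ is finite. If $\bar\rho>1$, Jensen's inequality and Lemma~\ref{lem:water} give
\[
n-\nu-1\le\sum_j\chi(E\hat\mu_j/\bar\rho)\le\sum_j\chi(\bl_j/\bar\rho)<n-\nu_\pi,
\]
contrary to the choice of $\nu$.

Write $V\gamma=(\ip\gamma{V_i})_i$. For $x>0$ the ridge identity reads
\[
u^\top\Pi(I+K/x)^{-1}\Pi u=\min_\gamma\big\{|\Pi(u-V\gamma)|^2+nx\|\gamma\|^2\big\}.
\]
Hence, for any deterministic $\gamma_\kappa\in\cN$,
\[
|Wu|^2\le\int\big\{|u-V\gamma_\kappa|^2+n\kappa\rho\|\gamma_\kappa\|^2\big\}\,d\pi(\kappa).
\]
This also holds if $\rho=0$, since then $WV=0$ and $\|W\|\le1$. Take expectations and minimize over the $\gamma_\kappa$ as in \eqref{eq:S}.
\end{proof}

\begin{lemma}\label{lem:design}
Let $A=\Pi A\Pi\ge0$ be deterministic, with $\tr A=1$ and $\|A\|\le1/\nu\le1$. Put $M=Z^\top AZ$.
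\begin{itemize}
\item[a)] The columns of $Z$ satisfy $Ez_lz_m^\top=\delta_{lm}\,n\Pi/\tr\Pi$. For $w\in\mathbb R^n$, $P(|Z^\top w|>x|w|)\le Ce^{-cx^2}$. Moreover $E\|M-I\|^4\le C\nu^{-2}$, and $P(\|M-I\|>x)\le Ce^{-c\nu x^2}$ for $0\le x\le1$.
\item[b)] For every $n\times p$ matrix $w=\Pi w$,
\[
E\big[(\tr M^{-1}Z^\top w)^2;\ \|M-I\|\le\tfrac12\big]\le(1+C/\nu)|w|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part a). The first identity follows from invariance and $X^\top X=nI$.

We use the following inequality of \citet{ACW}. If $z$ is a uniformly permuted vector with entries in $[0,1]$ and $f$ is convex and $1$-Lipschitz, then $P(|f(z)-Ef(z)|>x)\le2e^{-cx^2}$ with an absolute constant $c$. For independent signs the same type of bound is due to \citet{Talagrand}. Conditioning on the permutation combines the two, because the average of $f$ over signs is again convex and $1$-Lipschitz.

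Apply this to $Z\mathbf u$, for a unit vector $\mathbf u\in\mathbb R^p$, with the functions $\ip wz$ and $|A^{1/2}z|$. The second is $\nu^{-1/2}$-Lipschitz and has second moment $1+O(1/n)$. Therefore $P(|\,|A^{1/2}Z\mathbf u|-1|>x)\le Ce^{-c\nu x^2}$ for all $x\ge0$. Polarization gives the claims on $M$.

Part b). Put $\Delta=M-I$ and $\zeta=Z^\top w$. Since $M^{-1}=I-\Delta+\Delta^2M^{-1}$,
\[
(\tr M^{-1}\zeta)^2\,\mathbf 1_{\{\|\Delta\|\le1/2\}}\le(\tr\zeta)^2-2\tr\zeta\,\tr\Delta\zeta+C\|\Delta\|^2|\zeta|^2,
\]
where $C$ is large enough to make the right side nonnegative everywhere. By a), the first term has mean $(1+O(1/n))|w|^2$ and the last has mean $O(|w|^2/\nu)$. It remains to treat the middle term.

Let $z_1,\dots,z_4$ be columns of $Z$, possibly repeated, and put $\delta_{lm}=\ip{z_l}{z_m}/n$. The moment $Ez_{1i}z_{2j}z_{3k}z_{4l}$ depends only on which of the indices $i,j,k,l$ coincide. So $E\prod_l\ip{w_l}{z_l}$ is a linear combination, over the partitions of $\{1,2,3,4\}$, of the products over the parts of $\sum_i\prod_{l\in\text{part}}w_{li}$. For $w_l\in\ran\Pi$, partitions with a singleton drop out: under (E) because the $w_l$ are centred, and under (S) by sign symmetry. Hence
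\begin{multline*}
E\prod_{l=1}^4\ip{w_l}{z_l}=\alpha_1\ip{w_1}{w_2}\ip{w_3}{w_4}+\alpha_2\ip{w_1}{w_3}\ip{w_2}{w_4}\\
+\alpha_3\ip{w_1}{w_4}\ip{w_2}{w_3}+\alpha_4\sum_iw_{1i}w_{2i}w_{3i}w_{4i}.
\end{multline*}
Take $w_1=w_2$ proportional to $(1,-1,0,\dots,0)$ and $w_3=w_4$ proportional to $(0,0,1,-1,0,\dots,0)$. Drawing the four rows of $X$ with replacement changes the expectation by $O(1/n)$, so $\alpha_1=\delta_{12}\delta_{34}+O(1/n)$. In the same way $\alpha_2,\alpha_3=O(1)$. Taking all four vectors equal to $w_1$ then gives $\alpha_4=O(1)$.

Summing over a spectral decomposition of $A$, we obtain for all $w_1,w_2\in\ran\Pi$
\begin{multline*}
E\big[\ip{w_1}{z_1}\ip{w_2}{z_2}(z_3^\top Az_4-\delta_{34})\big]\\
=O(1/n)\ip{w_1}{w_2}+(\alpha_2+\alpha_3)w_1^\top Aw_2+\alpha_4\sum_iw_{1i}w_{2i}A_{ii}
=O(|w_1||w_2|/\nu).
\end{multline*}
The mean of $\tr\zeta\,\tr\Delta\zeta$ is a sum of $p^3$ such terms.
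\end{proof}

\begin{lemma}\label{lem:location}
Let $u\in\mathbb R^n$ have a $C^1$ density whose Fisher information for translations is $\diag(I_1,\dots,I_n)$. Let the errors be a uniform signed permutation of $((u_jh,V_j))_j$, where $\|h\|=1$ and $(V_j)_j$ is independent of $u$. Then every estimator of $\ip h{\ba^\top\bbeta}$ has maximal risk at least $(n/\sum_jI_j)\,\ba^\top J^{-1}\ba$.
\end{lemma}

\begin{proof}
Under (E), add the constant column to $F$ and a zero to $\ba$. In both settings $\ba^\top(F^\top F)^{-1}\ba$ is then the original $\ba^\top J^{-1}\ba$.

Take the coefficients to be multiples of $h$, with independent $N(0,1/\varepsilon)$ priors. Reveal the signed permutation, and let $\mathcal I$ be the permuted information matrix. The van Trees inequality \citep{GL} bounds the Bayes risk below by $E\,\ba^\top(F^\top\mathcal IF+\varepsilon I)^{-1}\ba$. The inverse is operator convex and $E\mathcal I=n^{-1}\sum_jI_j\cdot I$. Apply Jensen's inequality and let $\varepsilon\to0$.
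\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Replacing the array of errors $\mathbf e$ by $\sigma^\top\mathbf e$ preserves its law and replaces $W$ by $\sigma^\top W\sigma$. We may therefore condition on the errors and replace $X$ by $Z$.

Put $A=W/\nu$. Balance means $\|M-I\|\le1/2$, and on this event
\[
\Hb_{\pi,\nu}-\bbeta=\sqrt n\,J^{-1/2}M^{-1}Z^\top A\mathbf U .
\]
Given $\mathbf h\in(H^1)^p$, put $\tilde{\mathbf h}=J^{-1/2}\mathbf h$, and let $u$ be the $n\times p$ matrix $(\ip{\tilde h_l}{U_i})_{i,l}$. The error in direction $\mathbf h$ is $\sqrt n\tr M^{-1}Z^\top Au$ if $W$ is balanced, and $n^{-1/2}\tr Z^\top u$ otherwise. By Lemma~\ref{lem:design} and the Cauchy--Schwarz inequality, its conditional mean square is at most
\[
(1+C/\nu)\,n\nu^{-2}|Wu|^2+Ce^{-c\nu}|u|^2/n .
\]
Lemma~\ref{lem:weights}, applied to each column of $u$, gives \eqref{eq:main}.

The estimation error is an odd function of $Z$. In the two cases of the statement, $Z$ and $-Z$ have the same law, so the estimator is unbiased. \qed

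\subsection{Proof of Theorem~\ref{thm:sharp}}
Part a). For the upper bound take $\nu=\nu_\pi-1$ in Theorem~\ref{thm:upper}, and note that $S_\pi\ge\varphi_\pi(T_0)^2S(\infty)$ by \eqref{eq:Sexp}.

For the lower bound fix a unit vector $h$ and orthonormal $\psi_1,\dots,\psi_n\in\cN$. For $u\in\mathbb R^n$, let the errors be a uniform signed permutation of the vectors $(u_jh,(n\bl_j)^{1/2}\psi_j)$. The covariance of $V_1$ has eigenvalues $\bl_j$, so this law is in $\mathcal E(\lambda)$ by Lemma~\ref{lem:water}. Writing $\varphi_j=\varphi_\pi(\bl_j)$, we find from \eqref{eq:S} that $\ip{S_\pi h}h=n^{-1}\sum_j\varphi_j^2u_j^2$.

Suppose that an estimator attains the constant $\Gamma$, and average its guarantee over independent $u_j\sim N(0,1/\varphi_j)$. The averaged risk for $\ip h{\ba^\top\bbeta}$ is at most $\Gamma(\nu_\pi/n)\,\ba^\top J^{-1}\ba$, for all coefficients. By Lemma~\ref{lem:location} its supremum is at least $(n/\nu_\pi)\,\ba^\top J^{-1}\ba$. Thus $\Gamma\ge(n/\nu_\pi)^2$.

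\medskip
Part b). Here $\nu_\pi=n-d+d(n+1)^{-1/2}$, so a) gives the first limit. It remains to prove the lower bound with independent errors.

Fix $0<\varepsilon<1/2$ and put $q=(1-2\varepsilon)d/n$. For $\gamma\in\mathbb R^d\subset\cN$, generate each error independently as follows. With probability $q$, take $V_i\sim N(0,I_d/q)$ and $U_i=\ip\gamma{V_i}h$. Otherwise take $V_i=0$ and $U_i\sim N(0,1)h$. This law is symmetric, lies in $\mathcal E(\lambda)$, and has $\ip{S_\pi h}h\le1-q+|\gamma|^2/n$.

Average over $\gamma\sim N(0,n^{-1/2}I_d)$. The last bound has mean $1-q+o(1)$. Given the $V_i$, the vector $(\ip h{U_i})_i$ is normal with some covariance matrix $\Omega$. Let $N$ be the number of nonzero $V_i$. The event $\cG=\{N\le(1-\varepsilon)d\}$ has probability tending to one. The inverse of an $N\times N$ standard Wishart matrix with $d$ degrees of freedom has expected trace $N/(d-N-1)$. Hence
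\[
E[\tr\Omega^{-1};\cG]\le n(1-q)+O(\sqrt n).
\]
By invariance, $E[\Omega^{-1};\cG]$ is a multiple of the identity. The argument of Lemma~\ref{lem:location}, conditionally on $\cG$, bounds the normalized risk below by $P(\cG)^2/(1-q+o(1))$. So $\Gamma\ge(1-q)^{-2}-o(1)$, and $\varepsilon$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
Constants may now depend on $c_0$, and $n$ is large. If $s(\infty)=0$, all the quantities in the theorem vanish, so assume $s(\infty)>0$. We need two more lemmas.

\begin{lemma}\label{lem:dual}
For $\mu_1,\dots,\mu_n>0$, the number $\inf_\pi n^2\int s\,d\pi/(\sum_j\varphi_\pi(\mu_j))^2$ is the largest harmonic mean of positive numbers $v_j$ such that
\begin{equation}\label{eq:K}
\frac1n\sum_jv_j\frac\kappa{\kappa+\mu_j}\le s(\kappa)\qquad\text{for all }\kappa>0 .
\end{equation}
There is a maximizer in which $v_j$ depends on $j$ only through $\mu_j$.
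\end{lemma}

\begin{proof}
If \eqref{eq:K} holds, the Cauchy--Schwarz inequality gives $(\sum_j\varphi_\pi(\mu_j))^2\le n\int s\,d\pi\cdot\sum_jv_j^{-1}$. This is one inequality.

The vectors $(\varphi_\pi(\mu_j)^2/\int s\,d\pi)_j$ form the convex hull of the curve $x_j(\kappa)=\kappa/((\kappa+\mu_j)s(\kappa))$. This curve is bounded, because $s(\kappa)\ge s(\infty)\kappa/(\kappa+\lambda_1)$. The ratios of its coordinates are also bounded. So $\sum_j\sqrt{x_j}$ attains its maximum $\Phi$ over the closed hull at a point $x^*$ with positive coordinates, and the infimum in the statement is $n^2/\Phi^2$.

The first-order condition reads $\sum_jx_j(\kappa)(x_j^*)^{-1/2}\le\Phi$ for all $\kappa$. Therefore $v_j=n\Phi^{-1}(x_j^*)^{-1/2}$ satisfies \eqref{eq:K}, and its harmonic mean is $n^2/\Phi^2$.
\end{proof}

\begin{lemma}\label{lem:ameur}
Let $\Lambda,\Lambda'\ge0$ be bounded operators on two real separable Hilbert spaces. Suppose that $\ip{(\kappa+\Lambda')^{-1}b'}{b'}\le\ip{(\kappa+\Lambda)^{-1}b}b$ for all $\kappa>0$. Then there is a contraction $G_0$ with $G_0b=b'$ and $G_0\Lambda G_0^*\le\Lambda'$.
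\end{lemma}

\begin{proof}
For a couple of Hilbert norms put $\mathcal K(\kappa,x)=\inf_y\{\|x-y\|_0^2+\kappa\|y\|_1^2\}$. The theorem of \citet{Ameur} concerns regular Hilbert couples, which include all pairs of equivalent norms. It states that if $\mathcal K(\kappa,x')\le\mathcal K(\kappa,x)$ for all $\kappa>0$, then some linear map that is a contraction for both norms sends $x$ to $x'$. Taking direct sums allows $x$ and $x'$ to lie in different couples, and taking real parts gives the real case.

For $\varepsilon>0$, use the original norm and $\|y\|_1^2=\ip{(\Lambda+\varepsilon)^{-1}y}y$, and likewise for $\Lambda'$. Then $\mathcal K(\kappa,b)=\kappa\ip{(\kappa+\varepsilon+\Lambda)^{-1}b}b$, so the hypothesis holds. We obtain a contraction $G_\varepsilon$ with $G_\varepsilon b=b'$ and $G_\varepsilon(\Lambda+\varepsilon)G_\varepsilon^*\le\Lambda'+\varepsilon$. Any weak limit point as $\varepsilon\to0$ has the required properties.
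\end{proof}

The proof now proceeds in five steps.

\medskip
\noindent\textbf{First step.} \emph{Consequences of the doubling condition.}

If $j_*\ge1$, then $(n-j_*)t_n=T_{j_*}\ge j_*\lambda_{2j_*}\ge c_0j_*t_n$. Thus $n-j_*\ge cn$ in all cases, and
\begin{equation}\label{eq:flat}
cn\,\varphi_\pi(t_n)\le\nu_\pi\le n\,\varphi_\pi(t_n).
\end{equation}
Using the index $j_*$ that belongs to $n+r$ in the definition of $t_n$, we get
\begin{equation}\label{eq:level}
t_{n+r}\ge(1-Cn^{-1/2})\,t_n\qquad\text{for }r\le3\sqrt n .
\end{equation}
Next, $s(\kappa)\ge s(t_n)\kappa/(\kappa+t_n)$ by \eqref{eq:Sexp}, and $t_n\ge\lambda_n\ge n^{-C}\lambda_1$. With \eqref{eq:flat} this gives
\begin{equation}\label{eq:poly}
\cV_n\ge s(t_n)\ge\tfrac12n^{-C}s(\infty).
\end{equation}

Finally, we may restrict \eqref{eq:V} to measures with large $\nu_\pi$. Given $\pi$, put $\delta=n^{-1/4}t_n$. Let $\tilde\pi$ be the image under $\kappa\mapsto\kappa+\delta$ of the probability measure $\varphi_\pi(\delta)^{-2}\kappa(\kappa+\delta)^{-1}d\pi(\kappa)$. Since $s(\kappa)/\kappa$ decreases,
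\[
\varphi_{\tilde\pi}(x)=\frac{\varphi_\pi(x+\delta)}{\varphi_\pi(\delta)},\qquad
\int s\,d\tilde\pi\le\frac{\int s\,d\pi}{\varphi_\pi(\delta)^2}.
\]
Since $\sqrt x\varphi_\pi(x)$ increases and $\bl_j\ge t_n$, passing from $\pi$ to $\tilde\pi$ multiplies the ratio in \eqref{eq:V} by at most $1+n^{-1/4}$. For the same reason $\varphi_{\tilde\pi}(t_n)\ge(\delta/(t_n+\delta))^{1/2}$, so that $\nu_{\tilde\pi}\ge cn^{7/8}$.

\medskip
\noindent\textbf{Second step.} \emph{The upper bound.}

As in the proof of Theorem~\ref{thm:upper}, condition on the errors and on the eigenbasis, and replace $X$ by $Z$. Put
\[
u=(\ip h{U_i})_i,\qquad r_g=|P_gu|^2,\qquad \zeta_g=Z^\top P_gu,\qquad M_g=Z^\top P_gZ/k_g .
\]
Let $\cG$ be the event that $\|M_g-I\|\le n^{-1/4}\log n$ and $|\zeta_g|\le\sqrt{r_g}\log n$ for all $g$. Lemma~\ref{lem:design}\,a) gives $P(\cG^c)\le Ce^{-c\log^2n}$. By the balance test, $(\hat\theta-\theta)^2\le Cn^2|u|^2\,\ba^\top J^{-1}\ba$ always holds. In view of \eqref{eq:poly}, the event $\cG^c$ contributes $O(\cV_n/n)$ to the normalized risk.

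On $\cG$ all blocks are balanced, and
\[
\hat r_g=r_g-\zeta_g^\top M_g^{-1}\zeta_g/k_g=r_g\big(1+O(n^{-1/2}\log^2n)\big).
\]
If some $r_g$ is zero, then $\hat\theta=\theta$. Otherwise put $\omega_g=k_g/r_g$, $\hat\omega_g=k_g/\hat r_g$ and $\Omega=\sum_g\omega_gk_g=\sum_g\omega_g^2r_g$. Then
\[
\hat\theta-\theta=\sqrt n\,\ba^\top J^{-1/2}\Big(\sum_g\hat\omega_gk_gM_g\Big)^{-1}\sum_g\hat\omega_g\zeta_g .
\]
The matrix in parentheses is $\Omega(I+O(n^{-1/4}\log n))$. Since $\sum_g\omega_g\sqrt{r_g}\le n^{1/4}\sqrt\Omega$, the last sum is $Z^\top w+O(n^{-1/4}\sqrt\Omega\log^3n)$. Here $w=\sum_g\omega_gP_gu$ does not depend on $Z$, and $|w|^2=\Omega$. By Lemma~\ref{lem:design}\,a), the event $\cG$ contributes at most $(1+Cn^{-1/4}\log^3n)\,n/\Omega$ to the conditional normalized risk.

By the Cauchy--Schwarz inequality, $1/\Omega\le|W'u|^2/(\tr W')^2$ for every nonzero, nonnegative combination $W'$ of the $P_g$. Let $W$ be the square-root weight matrix for $\tilde\pi$ and $\nu=\nu_{\tilde\pi}-1$. Its eigenvalues lie in $[0,1]$ and are monotone along the ordered eigenbasis. Replace them by their minimum in each block to obtain $W'$. Then $|W'u|\le|Wu|$ and $\tr W'\ge\nu-\max_gk_g$. Lemma~\ref{lem:weights} gives
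\[
E\frac n\Omega\le\frac{n^2\int s\,d\tilde\pi}{(\nu_{\tilde\pi}-C\sqrt n)^2}.
\]
By the first step, the infimum of the right side over $\pi$ is at most $(1+Cn^{-1/4})\cV_n$. This proves the upper bound.

\medskip
\noindent\textbf{Third step.} \emph{The least favourable spectrum and variances.}

Split $\{1,\dots,n\}$ into $m=\lfloor\sqrt n\rfloor$ consecutive blocks whose sizes $n_g$ differ by at most one, and put $r=2m+1$. Let $\mu_j$ be $1-1/n$ times the minimum of $\max(\lambda_{i+r},t_{n+r})$ over the indices $i$ in the block of $j$. Lemma~\ref{lem:water}, with $n+r$ in place of $n$, gives
\begin{equation}\label{eq:tails}
\sum_{i>j}\mu_i\le(1-1/n)\,T_{j+r}\qquad(0\le j<n).
\end{equation}

By \eqref{eq:level}, $\mu_j\ge(1-Cn^{-1/2})\max(\lambda_{j+r'},t_n)$ with $r'=r+\max_gn_g$. Therefore, uniformly in $\pi$,
\[
\sum_j\varphi_\pi(\mu_j)\le(1+Cn^{-1/2})\big(\nu_\pi+r'\varphi_\pi(t_n)\big)\le(1+Cn^{-1/2})\nu_\pi,
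\]
where the last inequality uses \eqref{eq:flat}. Lemma~\ref{lem:dual} now provides numbers $v_j$, constant on blocks, which satisfy \eqref{eq:K} and have harmonic mean at least $(1-Cn^{-1/2})\cV_n$. We write $\mu_{(g)}$ and $v_{(g)}$ for the values on block $g$.

\medskip
\noindent\textbf{Fourth step.} \emph{Errors with Gram matrix $n\diag(\mu_j)$ and covariance at most the prescribed one.}

On $\ell^2$ put
\[
b=\big(\sqrt{s(0)},\ip{b_1}h,\ip{b_2}h,\dots\big),\qquad\Lambda=\diag(0,\lambda_1,\lambda_2,\dots).
\]
Define $\Theta:\cN\to\ell^2$ by $\Theta\gamma=(0,\sqrt{\lambda_1}\ip\gamma{\psi_1},\dots)$. Then $\Theta\Theta^*=\Lambda$ and $s(\kappa)=\kappa\ip{(\kappa+\Lambda)^{-1}b}b$. Under $R$, the variance of $x\ip h{U_1}+\ip\gamma{V_1}$ is $\|xb+\Theta\gamma\|^2$.

By \eqref{eq:K} and Lemma~\ref{lem:ameur}, there is a contraction $G_0:\ell^2\to\mathbb R^m$ with
\[
G_0b=\big((n_gv_{(g)}/n)^{1/2}\big)_g,\qquad G_0\Lambda G_0^*\le\diag(\mu_{(g)}).
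\]
Let $\xi_g$ be independent random vectors in the unit balls of $\mathbb R^{n_g}$, with densities proportional to $(1-|\xi|^2)^{l}$, where $l=n^{1/4}$. Let $\Xi$ be the $n\times m$ matrix whose $g$-th column equals $\xi_g$ on block $g$ and zero elsewhere. Put $G=\Xi G_0$. It is a contraction, and $G\Lambda G^*\le\diag(\mu_j)$ because $\mu$ is constant on blocks.

We now supply the missing part of the Gram matrix. Let $P$ be the projector on the orthogonal complement of the span of $b$, $\ran G_0^*$ and $\Lambda\ran G_0^*$. This span has dimension at most $r$. The eigenvalues of $\Theta^*P\Theta$ therefore satisfy $\lambda_k'\ge\lambda_{k+r}$; call its eigenvectors $\psi_k'$. By \eqref{eq:tails} there is a finite $d\ge n$ such that $\sum_{i>j}\mu_i\le\sum_{j<k\le d}\lambda_k'$ for all $j<n$.

Write $\diag(\mu_j)-G\Lambda G^*=\sum_j\eta_j\,o_jo_j^\top$, with orthonormal $o_j$ and nonincreasing $\eta_j$. Then $0\le\eta_j\le\mu_j$. So the tail sums of $\eta$, padded with zeros, are at most those of $(\lambda_1',\dots,\lambda_d')$. By the standard characterization of weak majorization \citep{MOA}, some average of permutations of $\eta$ is coordinatewise at most $\lambda'$. Given $\Xi$, we can thus choose a random injection $\iota$ of $\{1,\dots,n\}$ in $\{1,\dots,d\}$ and an independent fair sign $\epsilon$ such that
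\[
Y\gamma=\epsilon\sum_j\sqrt{\eta_j}\,\ip\gamma{\psi'_{\iota(j)}}\,o_j
\]
satisfies $E[Y\mid\Xi]=0$ and $E[Y^*Y\mid\Xi]\le\Theta^*P\Theta$.

Put
\[
u=\sqrt n\,Gb,\qquad V=\sqrt n\,(G\Theta+Y),
\]
and let $V_j\in\cN$ be the rows of $V$. Since $\psi_k'\in\ran\Theta^*P$ and $G\Lambda P=0$, we have $G\Theta Y^*=0$. Hence
\begin{equation}\label{eq:gram}
VV^*=n\diag(\mu_j)
\end{equation}
is not random. Since $GP=0$ and $Pb=0$,
\[
\frac1nE|xu+V\gamma|^2\le\|(I-P)(xb+\Theta\gamma)\|^2+\|P\Theta\gamma\|^2=\|xb+\Theta\gamma\|^2 .
\]
Let $\mathbb P_0$ be the law of a uniform signed permutation of $((u_jh,V_j))_j$. Under $\mathbb P_0$, the covariance of $(\ip h{U_1},V_1)$ is at most the prescribed one.

\medskip
\noindent\textbf{Fifth step.} \emph{The lower bound.}

Mix $\mathbb P_0$, with weight $1-\varepsilon$, with a law of independent normal errors chosen to make the covariance exactly the prescribed one. The mixture belongs to $\mathcal L(R,h)$, and so do its images under orthogonal maps $Q$ of $\cN$. Letting $\varepsilon\to0$, we see that $\mathcal R(B)$ is at least the normalized risk of $B$ under any such image of $\mathbb P_0$, and hence under any average of these images.

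All the $V_j$ lie in a fixed finite-dimensional subspace. Let $Q$ be Haar distributed on the orthogonal group of that subspace. By \eqref{eq:gram}, the conditional law of $(QV_j)_j$ given $(u,V)$ is always the same. So $(QV_j)_j$ is independent of $u$, and Lemma~\ref{lem:location} applies.

On block $g$ we have $u=(n_gv_{(g)})^{1/2}\xi_g$, and $|\xi_g|^2$ has the $\mathrm{Beta}(n_g/2,l+1)$ law. The Fisher information matrix of $\xi_g$ is the identity times
\[
\frac{4l^2}{n_g}\,E\frac{|\xi_g|^2}{(1-|\xi_g|^2)^2}=\frac{l(n_g+2l)}{l-1}\le(1+Cn^{-1/4})\,n_g .
\]
Thus the information of $u$ is diagonal, with $I_j\le(1+Cn^{-1/4})/v_j$. By Lemma~\ref{lem:location} and the third step, $\mathcal R(B)\ge(1-Cn^{-1/4})\cV_n$. \qed

\subsection{Proof of Corollary~\ref{cor:strong}}
Doubling gives $T_{2j}\ge2c_0T_j$. For $j=\lceil n/4\rceil$ we get $T_j\le CT_n\le CT_{j_*}\le Cnt_n$. By \eqref{eq:nu}, Theorem~\ref{thm:upper} applies to $\Hb_{n/2}$ with $\pi=\delta_\kappa$ and $\kappa=Ct_n$. Since $s(\kappa)/\kappa$ decreases, the normalized risk is at most $Cs(t_n)+Ce^{-cn}s(\infty)$. The claims follow from \eqref{eq:poly} and Theorem~\ref{thm:exact}. \qed

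\end{document}
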